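# THE ITERATION COUNT OF A SEQUENTIAL LINEAR PROGRAMMING METHOD FOR AFFINE MONOTONE AND STRONGLY MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm of Dussault and Marcotte decreases the gap function of a monotone variational inequality over a polytope at the cost of one linear program and one line search per iteration. It is known to be finite for affine mappings. We determine its worst-case speed on these problems. Let $r$ be the rank of the symmetric part of the mapping, and $\Lambda$ the logarithm of the inverse relative accuracy. Then $O(r\Lambda^2/\ln\Lambda)$ iterations suffice, whatever the polytope and the starting point. This order is attained, with admissible tie-breaking, whenever $r\ge2$ and $\Lambda\ge400+6\ln r$. For integer data, termination takes a number of iterations polynomial in the input length. Restricting the stepsize to $[0,1/2]$ gives, on affine problems, a linear rate that depends on $r$ alone. For strongly monotone mappings with a Lipschitz Jacobian, the unmodified algorithm reduces the gap exponentially in the square root of the iteration number, without strict complementarity.

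Keywords: variational inequalities, gap function, Frank-Wolfe algorithm, iteration complexity.

## RÉSUMÉ

Nous déterminons le nombre d'itérations que requiert, dans le pire cas, l'algorithme de Dussault et Marcotte pour résoudre à une précision donnée, suffisamment fine, une inéquation variationnelle affine monotone sur un polytope. Pour des données entières, l'arrêt survient après un nombre polynomial d'itérations. Si la fonction de coût est fortement monotone et de jacobien lipschitzien, le nombre d'itérations est polylogarithmique en la précision, même sans complémentarité stricte.

## 0. INTRODUCTION

Dussault and Marcotte [4] (see also [12]) minimize the gap function of a monotone variational inequality by successive linear programs. They prove finite convergence for affine mappings, and quadratic convergence under strong monotonicity and strict complementarity. The first result comes with no bound, and we ask how many iterations it really takes.

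On affine problems the method is a generalized Frank-Wolfe algorithm, so the general theory suggests a discouraging answer. That theory bounds the gap after $k$ iterations by a multiple of $1/k$ (Peña [13]). Because of zigzagging, the exponent cannot be improved even for convex quadratics on polytopes (Canon and Cullum [1]). Linear rates are known for interior solutions, under growth conditions, or with away steps (Guélat and Marcotte [7], Lacoste-Julien and Jaggi [11], Peña [13], Wirth, Peña and Pokutta [16]). Termination at a strictly complementary vertex is also known (Garber [6]). These bounds depend polynomially on condition numbers that can be exponential in the input length. Recent results for variational inequalities (Hough [9], Harks [8]) concern a different iteration, which uses prescribed stepsizes and no Jacobian.

We show that on affine problems the method of [4], left unchanged, needs a number of iterations that is linear in the rank and polylogarithmic in the accuracy, and we find the exact worst-case order. On integer data it terminates after polynomially many iterations. The same is true of the Frank-Wolfe iteration in its original setting [5], the complementarity form of a convex quadratic program, when the linear programs are solved to optimality. Such problems have long been polynomially solvable by other means (Kojima, Mizuno and Yoshise [10]), but we know of no earlier polynomial bound for either iteration. Finally, we obtain a rate for smooth strongly monotone mappings without strict complementarity.

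The analysis rests on a nonnegative cross term between two primal-dual points, whose sign was already used in [5]. We show that, while the gap stagnates, each new vertex has a large cross term with itself and small ones with its predecessors. This cannot go on for long in a space of low dimension. We count the steps with the determinant argument familiar from linear bandits (Dani, Hayes and Kakade [3], Russo and Van Roy [15]). The saving of a factor $\ln\Lambda$ follows an idea in Radzik's analysis [14] of Newton's method for fractional programs.

## 1. Problem definition

Let $\Phi=\{x\in\mathbb R^n: Bx\le b\}$ be a nonempty polytope given by $m$ inequalities. Let $F$ be continuously differentiable and monotone on $\Phi$, with Jacobian $F'=(\partial F_i/\partial x_j)$. For a pair $z=(x,u)\in\Phi\times\mathbb R^n$ put

$$\Gamma(z)=\max_{y\in\Phi}(x-y)^Tu=x^Tu+\psi(u),\tag{1}$$

where, by duality,

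$$\psi(u)=\max_{y\in\Phi}(-y^Tu)=\min\{b^T\lambda: u+B^T\lambda=0,\ \lambda\ge0\}.$$

The gap function is $g(x)=\Gamma(x,F(x))\ge0$. Its zeros are the solutions of the variational inequality, and at least one exists.

**Definition 1.** Let $F(x)=Ax+a$. On the subspace parallel to $\Phi$, the form $|d|^2=d^TAd$ is positive semidefinite. We denote its rank by $r$, and set

$$D=\max_{x,y\in\Phi}|x-y|^2,\qquad \Lambda(\varepsilon)=\max\{3,\ln(D/\varepsilon)\}.$$

If $r=0$, the algorithm stops after one iteration, so we assume $r\ge1$. The Euclidean norm is $\|\cdot\|$. Constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and arithmetic is exact.

## 2. The cross gap

**Definition 2.** Let $q(x,u)=x^Tu$. The cross gap of two pairs $z=(x,u)$ and $z'=(x',u')$ is

$$c(z,z')=\Gamma(z)+\Gamma(z')-q(z-z')=\psi(u)+\psi(u')+x^Tu'+x'^Tu.\tag{2}$$

When $F$ is affine we identify $x$ with $(x,F(x))$, so that $c(x,y)=g(x)+g(y)-|x-y|^2$.

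**Proposition 1.** We have $c\ge0$ and $c(z,z)=2\Gamma(z)$. If $F$ is affine, there are mappings $\xi,\zeta:\Phi\to\mathbb R^{r+2}$ such that $c(x,y)=\xi(x)^T\zeta(y)$, and $\|\xi(x)\|^2=\|\zeta(x)\|^2\le3$ whenever $g(x)\le1$.

*Proof.* Adding $\Gamma(z)\ge(x-x')^Tu$ and $\Gamma(z')\ge(x'-x)^Tu'$ gives $c\ge0$. In the affine case, fix a solution $x^*$ and an affine mapping $\rho$ into $\mathbb R^r$ with $\rho(x^*)=0$ and $\|\rho(x)-\rho(y)\|=|x-y|$ on $\Phi$. Put $f(x)=c(x^*,x)=g(x)-\|\rho(x)\|^2\ge0$. Then

$$c(x,y)=f(x)+f(y)+2\rho(x)^T\rho(y).\tag{3}$$

Take $\xi=(f,1,\sqrt2\rho)$ and $\zeta=(1,f,\sqrt2\rho)$. ∎

The next result is the standard counting tool.

**Proposition 2.** If $H$ is positive definite and $\zeta\ne0$, then

$$\frac{\det(H+\xi\xi^T)}{\det H}\ge1+\frac{(\xi^T\zeta)^2}{\zeta^TH\zeta}.\tag{4}$$

If $H_k=I+\sum_{i<k}\xi_i\xi_i^T$ and every $\xi_i^T\zeta$ is nonnegative, then

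$$\zeta^TH_k\zeta\le\|\zeta\|^2+\Big(\sum_{i<k}\xi_i^T\zeta\Big)^2.\tag{5}$$

*Proof.* The left side of (4) equals $1+\xi^TH^{-1}\xi$, and the Cauchy-Schwarz inequality applies. Inequality (5) is immediate. ∎

## 3. The linear approximation algorithm

The method of [4] starts from any $x_0\in\Phi$.

**Algorithm A.** WHILE $g(x_k)>0$ DO

1. FIND DIRECTION. Let $(v_k,\mu_k)$ be an optimal vertex of
$$\begin{aligned}\min_{y\in\Phi,\ \mu\ge0}\quad&y^T[F(x_k)+F'(x_k)^Tx_k]+b^T\mu\\ \text{s.t.}\quad&F(x_k)+F'(x_k)(y-x_k)+B^T\mu=0.\end{aligned}\tag{6}$$
2. CHOOSE STEPSIZE. IF $g(v_k)\le g(x_k)/2$ THEN $\theta_k=1$ (a *unit step*). ELSE let $\theta_k$ minimize $g(x_k+\theta(v_k-x_k))$ over $[0,1]$.
3. UPDATE. $x_{k+1}=x_k+\theta_k(v_k-x_k)$.

Multiplying $F$ by a positive constant does not affect the iterates. We write

$$g_k=g(x_k),\qquad \Delta_k=g_k-g_{k+1},\qquad z_k=(x_k,F(x_k)),$$

$$w_k=\big(v_k,\ F(x_k)+F'(x_k)(v_k-x_k)\big),\qquad Q_k=q(w_k-z_k)\ge0,$$

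$$\ell_k(z)=\Gamma(z)-q(z-z_k)=c(z_k,z)-g_k,\qquad \sigma_k=\ell_k(w_k).$$

The linearization error $e_k$ is defined by $z_{k+1}=(1-\theta_k)z_k+\theta_kw_k+(0,e_k)$.

**Proposition 3.**

1. We have $-g_k\le\sigma_k\le0$ and $\Gamma(w_k)=Q_k+\sigma_k$. If $F$ is affine, then $v_k$ minimizes $\ell_k$ over $\Phi$, and $g(v_k)\le Q_k\le D$.
2. The function $\chi_k(\theta)=\Gamma((1-\theta)z_k+\theta w_k)-\theta^2Q_k$ is convex, with $\chi_k(0)=g_k$ and $\chi_k(1)=\sigma_k$.
3. For every pair $z=(x,u)$,
$$\ell_{k+1}(z)=(1-\theta_k)\ell_k(z)+\theta_kc(w_k,z)-\theta_k\sigma_k-\theta_k^2Q_k+(x-x_{k+1})^Te_k.\tag{7}$$

*Proof.* After minimization over $\mu$, the objective of (6) differs by a constant from

$$\ell_k\big(y,\ F(x_k)+F'(x_k)(y-x_k)\big).$$

At a solution $y$ of the linearized variational inequality, this equals $-(y-x_k)^TF'(x_k)(y-x_k)\le0$. Hence $\sigma_k\le0$, while $c\ge0$ gives $\sigma_k\ge-g_k$. The rest of part 1 follows from the definitions. Part 2 follows from (1) and the convexity of $\psi$. For part 3, use the identity

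$$q\big(z-(1-\theta)z_k-\theta w_k\big)=(1-\theta)q(z-z_k)+\theta q(z-w_k)-\theta(1-\theta)Q_k$$

and substitute $\Gamma(z)-q(z-w_k)=c(w_k,z)-Q_k-\sigma_k$. ∎

**Proposition 4.** Let $F$ be affine, and let $\theta_k$ minimize $g(x_k+\theta(v_k-x_k))$ over $[0,\bar\theta]$, where $0<\bar\theta\le1$. Then

$$\theta_k^2Q_k\le\Delta_k,\qquad\theta_kg_k\le2\Delta_k,\tag{8}$$

$$\ell_{k+1}\ge(1-\theta_k)\ell_k+\theta_kc(v_k,\cdot)-\Delta_k.\tag{9}$$

If moreover $\theta_k<\bar\theta$ and $\theta_k\le1/2$, then

$$\theta_kc(v_k,v_k)\ge\ell_{k+1}(v_k)\ge g_{k+1}.\tag{10}$$

*Proof.* Along the segment, $g$ equals $\chi_k(\theta)+\theta^2Q_k$. By convexity of $\chi_k$ and optimality of $\theta_k$,

$$g(x_k+\theta(v_k-x_k))\ge g_{k+1}+(\theta-\theta_k)^2Q_k.$$

This holds on $[0,\bar\theta]$, and on all of $[0,1]$ if $\theta_k<\bar\theta$. Taking $\theta=0$ gives the first part of (8). The second part follows because $g_{k+1}\le(1-\theta_k)g_k+\theta_k^2Q_k$. Since $e_k=0$, (7) now gives (9).

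Taking $\theta=1$ gives $\ell_{k+1}(v_k)\ge g_{k+1}$. Finally, (7) yields

$$\ell_{k+1}(v_k)=(1-2\theta_k)\sigma_k+\theta_kc(v_k,v_k)-\theta_k^2Q_k\le\theta_kc(v_k,v_k).\qquad∎$$

## 4. Convergence analysis

In Propositions 5 to 9, $F$ is affine. A *stall* is a sequence of consecutive iterations after which the gap is still at least $4/5$ of its initial, positive, value.

**Proposition 5.** Consider a stall of algorithm A in which every $g(v_k)$ is at least $\delta>0$. Its length is $O(r\Lambda/\ln\Lambda)$, where $\Lambda=\Lambda(\delta)$.

*Proof.* Scale so that $D=1$, whence $\delta\le1$. Number the iterations $0,\dots,N-1$ and put $G=g_0$, so that $g_N\ge4G/5$. There is no unit step, and (8) gives $\sum\theta_k\le1/2$. Thus (10) applies, and any product of distinct factors $1-\theta_k$ lies in $[1/2,1]$.

Let $0\le j<k\le N$. Iterate (9) from $j$ to $k$ and evaluate at $v_k$. Since $\ell_j(v_k)\ge\sigma_j$ and $\sigma_j\le0$, we get

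$$\sigma_k\ge\sigma_j+\frac12\sum_{i=j}^{k-1}\theta_ic(v_i,v_k)-(g_j-g_k).$$

With $\gamma_k=g_k-\sigma_k\in[g_k,2g_k]$, this reads

$$\sum_{i=j}^{k-1}\theta_ic(v_i,v_k)\le2(\gamma_j-\gamma_k).\tag{11}$$

In particular $\gamma_k$ is nonincreasing, and $\omega_{jk}=5(\gamma_j-\gamma_k)/(6G)$ lies in $[0,1]$.

For $k<N$ put $\xi_k=\xi(v_k)/c(v_k,v_k)$ and $\zeta_k=\zeta(v_k)$. By (10), $1/c(v_k,v_k)\le5\theta_k/(4G)$. Hence

$$\xi_k^T\zeta_k=1,\qquad\sum_{i=j}^{k-1}\xi_i^T\zeta_k\le3\omega_{jk}.$$

With $H_k$ as in Proposition 2, (5) gives $\zeta_k^TH_k\zeta_k\le12$.

Let $\nu=r+2$ and $J=\lfloor N/(2\nu)\rfloor$. We may assume $J\ge1$. Divide the first $2\nu J$ iterations into $J$ blocks of length $2\nu$. For the block starting at $j$, set

$$\omega=\max\{\omega_{j,j+2\nu},\,1/J\}\le1,\qquad M_k=\omega^2H_j+\sum_{i=j}^{k-1}\xi_i\xi_i^T.$$

Within the block, $\zeta_k^TM_k\zeta_k\le12\omega^2+9\omega^2$. Therefore (4) gives

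$$\det H_{j+2\nu}\ge\det M_{j+2\nu}\ge(21\omega^2)^{-2\nu}\,\omega^{2\nu}\det H_j=(21\omega)^{-2\nu}\det H_j.$$

The $J$ values of $\omega$ add up to at most 2. By the inequality of arithmetic and geometric means, $\det H_{2\nu J}\ge(J/42)^{2\nu J}$.

On the other hand $\|\xi_k\|^2\le3/(4\delta^2)$. So $H_{2\nu J}$ has trace at most $3\nu J/\delta^2$, and determinant at most $(3J/\delta^2)^\nu$. Thus

$$(J/42)^{2J}\le3J/\delta^2.$$

Either $J<42^2$ or $(J-2)\ln J\le2\Lambda$. In both cases $J=O(\Lambda/\ln\Lambda)$. ∎

**Proposition 6.** Algorithm A reaches $g_k\le\varepsilon$ within $O(r\Lambda^2/\ln\Lambda)$ iterations, where $\Lambda=\Lambda(\varepsilon)$.

*Proof.* We have $g_1\le g(v_0)\le D$. Divide the later iterations into groups, each made of a maximal (possibly empty) stall and one more iteration. A group multiplies the gap by less than $4/5$, so only $O(\Lambda)$ groups start with a gap above $\varepsilon$. In their stalls, $g(v_k)\ge g_{k+1}\ge4\varepsilon/5$. Apply Proposition 5. ∎

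The iterates are not vertices, so a very small gap need not be zero. Exact termination requires a further argument.

**Proposition 7.** Let $A,a,B,b$ be integral, with total binary length $L$. From any starting point, algorithm A stops at a solution within $O(mrL^2/\ln L)$ iterations.

*Proof.* The feasible polyhedron of (6) is pointed and does not depend on $k$. The smallest face containing a solution and its multiplier consists of complementary points. We may therefore take $x^*$ in (3) from a vertex. Scale so that $D=1$. The scaling factor lies between $2^{-O(L)}$ and $2^{O(L)}$, because $D$ is attained at two vertices of $\Phi$.

Let $\lambda_i$ attain the minimum defining $\psi(F(x_i))$, and note that $\mu_k$ does so for $\psi(F(v_k))$. By (2),

$$c(x_i,v_k)=X_i^TV_k,\qquad X_i=(\lambda_i,\ b-Bx_i)\ge0,\quad V_k=(b-Bv_k,\ \mu_k)\ge0.$$

By Cramer's rule there is an integer $U=2^{O(L)}$ such that the components of $V_k$, and the numbers $g(v_k)$ and $f(v_k)$, lie in $\{0\}\cup[1/U,U]$. We take $U$ larger than $e^L$ and than a suitable absolute constant.

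By Proposition 6, the gap is at most $1/(4U^3)$ after $O(rL^2/\ln L)$ iterations. Restart the numbering there, and suppose that $g_N>0$ for some $N\le U$. The indices $i,j,k$ below are less than $N$.

No $v_k$ is a solution, since it would be accepted by a unit step. Hence $Q_k\ge g(v_k)\ge1/U>g_k$, and every step is a line search. By (8), $\theta_k\le1/(2U)$, so $\sum\theta_k\le1/2$.

Put $h_{ik}=2\rho(x_i)^T\rho(v_k)$. The inequality $\ell_k(v_k)\le\ell_k(x^*)$ reads $f(v_k)+h_{kk}\le0$. It gives $f(v_k)\le2\sqrt{g_k}<1/U$, so $f(v_k)=0$ and $h_{kk}\le0$. By (3), the vectors $\rho(v_k)$ now have nonnegative inner products. Therefore

$$h_{i+1,k}\ge(1-\theta_i)h_{ik},\qquad c(x_i,v_k)=f(x_i)+h_{ik}.$$

Recall that $0\le f(x_i)\le g_i$. From $h_{kk}\le0$ we get $h_{ik}\le0$ for $i\le k$. From (10) we get $c(x_{j+1},v_j)\ge2g_{j+1}$, hence $h_{j+1,j}\ge g_{j+1}$. Consequently

$$c(x_i,v_k)\le g_i\quad(i\le k),\qquad c(x_i,v_j)\ge g_{j+1}/2\quad(i>j).\tag{12}$$

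Let $Z_i$ be the union of the supports of $V_i,\dots,V_{N-1}$. These sets are nested, so they divide the indices into at most $2m+1$ intervals on which $Z_i$ is constant. By the first part of (12), each component of $X_i$ indexed by $Z_i$ is at most $Ug_i$. If $j<i$ and $Z_j=Z_i$, the second part gives

$$g_{j+1}/2\le X_i^TV_j\le2mU^2g_i.$$

Each interval thus consists of $O(L)$ stalls and single iterations. Proposition 5, with $\delta=1/U$, yields $N=O(mrL^2/\ln L)$. This is less than $U$, so the restriction $N\le U$ is not binding. ∎

We next show that Proposition 6 is sharp. In the example, ties in (6) are resolved in favour of a vertex of $\Phi$. This is admissible, since a vertex of $\Phi$ together with an extreme optimal multiplier is a vertex of (6).

**Proposition 8.** Let $r\ge2$ and $\Lambda\ge400+6\ln r$. There are an affine monotone problem of rank $r$ in $\mathbb R^{r+1}$ and a starting point for which algorithm A, with ties so resolved, needs $\Omega(r\Lambda^2/\ln\Lambda)$ iterations to reach $g_k\le De^{-\Lambda}$.

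*Proof.* Write $x=(t,s,y)\in\mathbb R\times\mathbb R\times\mathbb R^{r-1}$ and let $F(x)=(1,s,y)$. Put $N=\lfloor\Lambda/5\rfloor$ and $J=\lfloor\Lambda/(12\ln\Lambda)\rfloor$. For $1\le l\le J$ let

$$\beta_l=\frac{J+1-l}{10J},\qquad R_l=100r\,(400J)^{J-l}.$$

With $\mathbf e_i$ the unit vectors of $\mathbb R^{r-1}$, let $\Phi$ be the convex hull of the generators

$$P(s)=(2s^2,s,0),\qquad s=\pm2^{-j},\quad0\le j\le N+2,$$

$$W_{il}(s)=\big((2-\beta_l)s^2,\ s,\ 2^{-j}R_l\mathbf e_i\big),\qquad s=(-1/2)^j,\quad1\le j\le N.$$

Start at $P(1)$ and write $s_j=(-1/2)^j$. We claim that, for $j<N$, the algorithm goes from $P(s_j)$ to $P(s_{j+1})$ in $(r-1)J+1$ iterations.

The substitution $(t,s,y)\mapsto(4^jt,\ s/s_j,\ 2^jy)$ gives a problem with the same $F$, and multiplies $g$ and $|\cdot|^2$ by $4^j$. We may thus study the passage from $P(1)$ to $P(-1/2)$. Every generator $(t',s',y')$ has $t'\ge1.9s'^2$ and $y'\ge0$, and $s'$ is plus or minus a power of 2. For the generators $W$, $s'$ is a power of $-2$. The points $P(-1/4)$ and $P(1/8)$ are generators.

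*The gap.* We have

$$g(x)=t+s^2+\|y\|^2-\min(t'+ss'+y^Ty'),$$

with the minimum taken over the generators. If $0.99\le s\le1$, then $P(-1/4)$ gives a value below $-0.12$, and every other generator gives at least $-0.1$. Hence

$$g(x)\ge t+s^2+\|y\|^2+s/4-1/8,\quad\text{with equality if }0.99\le s\le1.\tag{13}$$

The same argument, after one more rescaling, selects $P(1/8)$ when $s=-1/2$. So

$$g(x)\ge t+s^2+\|y\|^2-s/8-1/32,\quad\text{with equality if }s=-1/2.\tag{14}$$

*The linear program.* Let $x_k=(t,s,y)$ with $0.99\le s\le1$. By (14), up to an additive constant,

$$\ell_k(t',s',y')\ge t'+(2s-1/8)s'+2y^Ty',$$

with equality when $s'=-1/2$. The right side is below $-0.42$ at $P(-1/2)$, and at least $-0.35$ at every generator with $s'\ne-1/2$. Therefore $v_k$ is a point of least score among $P(-1/2)$, with score 0, and the points $W_{il}=W_{il}(-1/2)$, with score

$$y_iR_l-\beta_l/4.$$

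*The iterates.* We prove the following by induction. For each $i$, the points selected so far are $W_{i1},\dots,W_{il_i}$, once each and in this order. The step towards $W_{il}$ satisfied $9\le\theta R_l^2\le10$.

These statements imply that the steps add up to less than $10^{-3}$. It follows that $1.99\le t\le2$ and $0.99\le s\le1$. Also $y_i=0$ if $l_i=0$, and $4\le y_iR_{l_i}\le6$ otherwise. In particular $\|y\|^2\le0.01$.

The points already selected thus have positive score. If $l=l_i+1\le J$, then $y_iR_l\le6/(400J)<1/(40J)$. So $W_{il}$ has negative score, strictly less than that of $W_{il'}$ for every $l'>l$. While some $l_i$ is less than $J$, the algorithm therefore selects a point $v=W_{il}$ with $l=l_i+1$.

By (14), $g(v)\ge R_l^2/4$, and the unit step is refused. Along $v-x_k$, the quadratic in (13) has initial slope $-\gamma$ and leading coefficient $Q$, where

$$\gamma=t-\frac{2-\beta_l}4+\Big(2s+\frac14\Big)\Big(s+\frac12\Big)+2\|y\|^2-y_iR_l\in[4.7,\,5],$$

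$$Q=\Big(s+\frac12\Big)^2+\Big\|\frac{R_l}2\mathbf e_i-y\Big\|^2\in\Big[\frac{R_l^2}4,\ \frac{R_l^2}4+3\Big].$$

Its minimizer $\theta=\gamma/(2Q)$ satisfies $9\le\theta R_l^2\le10$. Equality holds in (13) at the resulting point, so this $\theta$ is also the unique minimizer of $g$. The induction is complete.

When every $l_i$ equals $J$, the point $P(-1/2)$ is selected. Its gap is $25/32$ and the current gap exceeds 3, so a unit step is taken. This proves the claim.

After $N((r-1)J+1)$ iterations, the gap in the original coordinates is $\frac{25}8\,4^{-N}$. Moreover $D\le R_1^2$, and

$$\ln(4^NR_1^2)\le N\ln4+2\ln(100r)+2J\ln(400J)\le\Lambda,$$

because each term is at most $\Lambda/3$. The gap therefore still exceeds $De^{-\Lambda}$. ∎

In this example each unit step resets $y$ to zero, and the short steps have to be repeated. Forbidding long steps improves the worst case.

**Proposition 9.** Replace step 2 by exact minimization over $[0,1/2]$, and let $D_0=\max\{D,g_0\}$. For $0<\varepsilon\le D_0$, the gap is at most $\varepsilon$ after $O(r\ln(2D_0/\varepsilon))$ iterations.

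*Proof.* Scale so that $D_0=1$, and suppose that $g_N>\varepsilon$. Put $\hat\ell_k=\ell_k+2g_k\ge g_k$ and, for $k<N$, $\kappa_k=g_{k+1}/g_k$. By (8), $\kappa_k^3\le(1-\theta_k/2)^3\le1-\theta_k$. Since $\kappa_k^{-3}\ge1+3\Delta_k/g_{k+1}$, inequality (9) gives

$$\kappa_k^{-3}\hat\ell_{k+1}\ge\hat\ell_{k+1}+3\Delta_k\ge(1-\theta_k)\hat\ell_k+\theta_kc(v_k,\cdot)\ge\kappa_k^3\big(\hat\ell_k+\theta_kc(v_k,\cdot)\big).$$

Hence

$$g_{k+1}^{-6}\hat\ell_{k+1}\ge g_k^{-6}\hat\ell_k+g_k^{-6}\theta_kc(v_k,\cdot).$$

Take $\xi_k=g_k^{-6}\theta_k\xi(v_k)$ and $\zeta_k=\zeta(v_k)$. Summing, we obtain

$$\sum_{i<k}\xi_i^T\zeta_k\le g_k^{-6}\hat\ell_k(v_k)\le2g_k^{-5},$$

so $\zeta_k^TH_k\zeta_k\le7g_k^{-10}$ by (5).

Only $O(\ln(2/\varepsilon))$ iterations have $\kappa_k\le3/4$. At each of the others, $\theta_k<1/2$ by (8), and $\xi_k^T\zeta_k\ge\frac34g_k^{-5}$ by (10). By (4), each of these multiplies $\det H_k$ by at least $1+9/112$.

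Finally, (8) gives $\sum\theta_k\le2\ln(1/\varepsilon)$. Thus $\sum\|\xi_k\|^2\le3\varepsilon^{-13}$ and $\det H_N\le(4\varepsilon^{-13})^{r+2}$. The bound on $N$ follows. ∎

We now return to the unmodified algorithm and allow $F$ to be nonlinear. The gap need no longer be convex along segments, so (8) is not available.

**Proposition 10.** Let $F$ be strongly monotone on $\Phi$, with a Lipschitz continuous Jacobian. There are positive constants $C$ and $\eta$, depending on $F$ and $\Phi$, such that algorithm A satisfies $g_k\le Ce^{-\eta\sqrt k}$.

*Proof.* Let $\alpha$ be the modulus of strong monotonicity, and $d_k=v_k-x_k$. Then $\alpha\|d_k\|^2\le Q_k\le\|d_k\|^2\max_\Phi\|F'\|$. Since $c\ge0$,

$$\alpha\|x_j-x_k\|^2\le q(z_j-z_k)\le g_j+g_k.\tag{15}$$

By Taylor's formula and (15), there are constants $C_0$, $C_1\ge48$ and $K\ge\max\{1,C_0\operatorname{diam}\Phi\}$ such that, for $\theta\in[0,1]$,

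$$\|e_k\|\le C_0\theta_k^2Q_k,\qquad\theta_k^2Q_k\le C_1g_k,\qquad|g(x_k+\theta d_k)-\chi_k(\theta)|\le2K\theta^2Q_k.\tag{16}$$

As $\chi_k(\theta)\le(1-\theta)g_k$, every iteration satisfies

$$\Delta_k\ge\min\{g_k/2,\ g_k^2/(8KQ_k)\}.\tag{17}$$

The $Q_k$ are bounded. After a bounded number of iterations the gap is therefore below a level $G_0\le1/2$ chosen so that $C_0\sqrt{2G_0/\alpha}\le1/32$.

Put $\tau=(512K)^{-1/2}$ and $\kappa=\tau^2/(13KC_1)$. Consider consecutive iterations, renumbered $0,\dots,N-1$, with $G=g_0\le G_0$ and $g_N\ge(1-\kappa)G$. We will show that $N\le C_2\ln(1/G)$ for a constant $C_2$. Grouping the iterations as in Proposition 6 then shows that a constant multiple of $\ln^2(1/\varepsilon)$ iterations suffices for any accuracy $\varepsilon\le1/2$, which is the assertion.

None of these iterations is a unit step, and (17) gives $\Delta_k\ge G^2/(13KQ_k)$. Hence

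$$\sum_{k<N}1/Q_k\le\tau^2/(C_1G).\tag{18}$$

In particular $\theta_k\le\tau$ by (16). Also $Q_k\ge2G$, so $\Gamma(w_k)\ge Q_k/2$.

*First step: the cross gaps with earlier vertices are small.* Let $T_k=\sum_{i<k}\theta_i$ and $S_k=\sum_{i<k}\theta_i^2Q_i$. We show by induction that $T_k\le\tau$ and $S_k\le48G$. The induction hypothesis gives $T_k\le2\tau\le1/2$. By (7) and (16),

$$\ell_{i+1}\ge(1-\theta_i)\ell_i+\theta_ic(w_i,\cdot)-2K\theta_i^2Q_i.$$

Iterate this, and use $\ell_0=c(z_0,\cdot)-G$ and $\ell_j(w_j)\le0$. For $j\le k$ we obtain

$$c(z_0,w_j)+\sum_{i<j}\theta_ic(w_i,w_j)\le2G+4KS_k.\tag{19}$$

We can write $z_k=\hat z+(0,E)$, where

$$\hat z=z_0+\sum_{i<k}p_i(w_i-z_0),\qquad\theta_i/2\le p_i\le\theta_i,\qquad\|E\|\le C_0S_k.$$

Expanding the quadratic form $q$ and using (2), $c\ge0$ and (19), we find

$$\begin{aligned}q(\hat z-z_0)&=\frac12\sum_{i,j<k}p_ip_j\big[c(w_i,w_j)+2G-c(z_0,w_i)-c(z_0,w_j)\big]\\&\ge S_k/8-4\tau^2(2G+4KS_k)\ \ge\ 3S_k/32-G.\end{aligned}$$

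On the other hand, (15) gives

$$q(\hat z-z_0)=q(z_k-z_0)-(x_k-x_0)^TE\le2G+S_k/32.$$

Thus $S_k\le48G$. By (18) and the Cauchy-Schwarz inequality, $T_k^2\le S_k\sum_{i<k}1/Q_i\le\tau^2$. This completes the induction, and (19) gives

$$\sum_{i<k}\theta_ic(w_i,w_k)\le194KG.\tag{20}$$

*Second step: the cross gap of a vertex with itself is large.* Let $\theta=\theta_k>0$ and $\theta'=\theta+\theta(1-\theta)$. Convexity and $\chi_k(1)\le0$ give $\chi_k(\theta')\le(1-\theta)\chi_k(\theta)$. By optimality of $\theta$ and (16),

$$g_{k+1}\le g(x_k+\theta'd_k)\le(1-\theta)g_{k+1}+10K\theta^2Q_k.$$

Therefore

$$\theta_kc(w_k,w_k)\ge\theta_kQ_k\ge g_{k+1}/(10K)\ge G/(13K).\tag{21}$$

*Third step: counting.* Write $w_k=(v_k,u_k)$, and define in $\mathbb R^{2n+2}$

$$\xi_k=\frac{\theta_k}G\big(\psi(u_k),1,v_k,u_k\big),\qquad\zeta_k=\big(1,\psi(u_k),u_k,v_k\big).$$

By (2), $\xi_i^T\zeta_k=\theta_ic(w_i,w_k)/G$. The pairs $w_k$ lie in a fixed bounded set. By (20), (21) and Proposition 2, each iteration multiplies $\det H_k$ by at least a fixed factor greater than 1. Since $T_N\le\tau$, the trace of $H_N$ is at most a constant times $G^{-2}$. Hence $N\le C_2\ln(1/G)$. ∎

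We can now collect these results.

**Theorem.** Let $\Phi$ be a polytope given by $m$ inequalities. Let $F$ be affine and monotone on $\Phi$, with $r\ge1$, $D$ and $\Lambda=\Lambda(\varepsilon)$ as in Definition 1.

1. Algorithm A reaches a gap of at most $\varepsilon$ in $O(r\Lambda^2/\ln\Lambda)$ iterations. For every $r\ge2$ and $\Lambda\ge400+6\ln r$, some run on some such problem needs $\Omega(r\Lambda^2/\ln\Lambda)$ iterations.
2. For integer data of length $L$, it stops at a solution in $O(mrL^2/\ln L)$ iterations.
3. If step 2 is replaced by exact minimization over $[0,1/2]$, then $O(r\ln(2D_0/\varepsilon))$ iterations suffice for $0<\varepsilon\le D_0=\max\{D,g(x_0)\}$.

If instead $F$ is strongly monotone with a Lipschitz Jacobian, then for algorithm A both $g(x_k)$ and $\|x_k-x^*\|^2$ are at most $Ce^{-\eta\sqrt k}$, where $C,\eta>0$ depend on $F$ and $\Phi$. None of these statements assumes strict complementarity.

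*Proof.* Apply Propositions 6 to 10. For the distance to the solution, $c\ge0$ gives $\alpha\|x_k-x^*\|^2\le g_k$. ∎

**Remarks.**

1. The proof of Proposition 6 works with or without the unit-step test, for any continuous $g$ on a compact convex set, with $v_k$ minimizing $g-|\cdot-x_k|^2$. It needs only three properties: $g-|\cdot|^2$ is convex, $\min g=0$, and
$$|x-y|^2\le g(x)+g(y).$$
The first two already imply $|x-y|^2\le2g(x)+2g(y)$, and they hold in the zigzagging examples of [1] once the optimal value is subtracted. This factor of 2 is what separates the two behaviours.

2. Consider a feasible linear complementarity problem $x\ge0$, $Mx+a\ge0$, $x^T(Mx+a)=0$, with integer data of length $L$ and $M+M^T$ positive semidefinite of rank $r\ge1$. It has a vertex solution [2]. On the convex hull of the feasible vertices, $g(x)=x^T(Mx+a)$ has the three properties above, with $c(x,y)=x^T(My+a)+y^T(Mx+a)$. Start the Frank-Wolfe method at a vertex, with exact line searches and optimal vertices of the linear programs. Then $x_k$ is a convex combination of $k+1$ vertices, with weights $p_i$. If none of them is a solution, then, as $c$ is biaffine and nonnegative,
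$$g(x_k)\ge2^{-O(L)}\sum p_i^2\ge2^{-O(L)}/(k+1).$$
By Proposition 6, a solution vertex is therefore generated within $O(rL^2/\ln L)$ iterations. This covers the optimality conditions of convex quadratic programs, the setting of [5].

## 5. Conclusion

On affine monotone problems, the finite convergence proved in [4] takes polynomially many iterations for integer data, and the worst-case count for a prescribed high accuracy has order $r\Lambda^2/\ln\Lambda$. The same mechanism gives a polylogarithmic count for strongly monotone mappings with a Lipschitz Jacobian, degenerate or not. These results count iterations in exact arithmetic and do not bound the binary length of the iterates. We do not know whether the factor $m$ in Proposition 7 is needed, or whether the rate in Proposition 10 is in fact linear.
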